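\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\MLP}{\textsf{ReLU-MLP}}
\newcommand{\SUBLEQ}{\texttt{SUBLEQ}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Write}{\mathsf{Write}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\bin}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\sgn}{sgn}

\title{Eleven Clamps: A Short Proof That\\ Looped ReLU MLPs Are Programmable Computers}
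\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Liang, Sha, Shi, Song and Zhou says that a looped $23$-layer multi-layer perceptron with $\ReLU$ activation (\MLP), no wider than its state vector, emulates a programmable computer with $d$-bit integers. Their argument builds separate networks for reading, writing, arithmetic and branching. We give a short, self-contained proof that uses one nonlinear operation: clamping a variable between two affine bounds. A clamp costs two layers and no extra width. Writing, subtracting, testing the sign and branching each take one clamp. Reading takes two: erase the cell, measure the drop in the sum of all cells, and write the value back. A whole \SUBLEQ{} instruction takes eleven clamps, which gives $2\cdot 11+1=23$ layers. The network uses no products of activations and no skip connections.
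\end{abstract}

\section{INTRODUCTION}

A neural network whose output is fed back as its input can act as a processor. The weights stay fixed, while the program and its data travel in the state. Giannou et al.~\cite{grs23} built such a processor from a Transformer by implementing the single instruction \SUBLEQ{} (subtract, and branch if the result is at most zero). Liang et al.~\cite{lss25} then stated the corresponding theorem for the following, much plainer, model.

\begin{definition}[\MLP]\label{def:mlp}
Let $\ReLU$ replace each coordinate $t$ of a vector by $\max\{t,0\}$. An $L$-layer \MLP{} of width $n$ is a composition of $L$ maps $z\mapsto\ReLU(Wz+b)$, each with its own $W\in\R^{n\times n}$ and $b\in\R^n$.
\end{definition}

Their theorem has $23$ layers, and its width $n$ equals the length of the state vector. The proof runs through nine lemmas. It also multiplies input-dependent quantities (\cite[Lemmas A.1, A.3, B.1 and C.1]{lss25}), an operation that Definition~\ref{def:mlp} does not provide. The usual way to remove such a product from a memory read is to keep a masked copy of the memory next to the original. But the memory may fill almost all $n$ coordinates, and then there is no room for a copy. We therefore ask:
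\begin{center}
\textit{Can one simple operation run the whole computer in place?}
\end{center}

It can. Clamping a bounded variable to a wide interval around $r$ does nothing, and clamping it to the interval $[r,r]$ overwrites it with $r$. This is a conditional assignment, so it gives both writing and branching. Reading reduces to writing, because erasing a cell lowers the sum of all cells by exactly the content of that cell. Finally, the borrows of a subtraction are clamps to $[0,1]$.

Our contributions are the following.
\begin{itemize}
\item We prove the theorem of \cite{lss25} with the same depth, width, memory size and integer range, strictly within Definition~\ref{def:mlp} (Theorem~\ref{thm:main}). The construction is an eight-line program, and no weight matrix has to be written out.
\item We show how to read an addressed cell with one neuron per stored entry (Lemma~\ref{lem:memory}). This removes the need for an address decoder or a second copy of the memory.
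\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:preli} defines the computer. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:key} gives the construction. Section~\ref{sec:discuss} treats one-bit states, the parameter count and smaller depth. Section~\ref{sec:conclusion} concludes.

\section{RELATED WORK}\label{sec:related}

\paragraph{Turing Completeness of Neural Networks.}
Recurrent networks can simulate Turing machines \cite{ss95}, and iterated $\ReLU$ networks can do so at very small constant width \cite{bcw26}. These simulations keep a whole tape in the digits of a few numbers. Here each coordinate of the state holds one word or one bit, and any memory cell is reached in constant depth.

\paragraph{Neural Networks as Programmable Computers.}
We take the choice of \SUBLEQ{} and the layout of the state from \cite{grs23,lss25}. Both papers compare addresses by inner products of sign vectors, which is equivalent to our use of Hamming distance. Turkcan~\cite{tur26} implements a larger instruction set in eight Transformer layers, with memory accessed by attention. His subtractor thresholds partial differences of the operands, and Lemma~\ref{lem:sub} is an in-place form of that idea. A constant-depth $\ReLU$ adder already appears in \cite{grs23}.

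Apart from \cite{lss25}, the closest construction we know is Norton's \SUBLEQ{} computer \cite{nor26}, a threshold network of depth $13$. It is assembled gate by gate from a carry-lookahead subtractor, a branch circuit and a memory circuit. It has weights in $\{-1,0,1\}$ and one memory for code and data, neither of which is required here. Its layers are not restricted to the width of the state.

\paragraph{Programming with Maxima and Minima.}
Hertrich and Sering~\cite{hs23} describe $\ReLU$ networks by programs made of affine maps and maxima. Hanin and Sellke~\cite{hs17} compute a maximum or minimum with an affine function in place, and Lemma~\ref{lem:compile} is their argument adapted to our programs. Switching off a constraint with a large constant is the familiar big-$M$ device of integer programming. A destructive read followed by a write-back is how magnetic-core memory works. We have not seen it used, through the sum of the cells, to save width in a $\ReLU$ network.

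\section{PRELIMINARY}\label{sec:preli}

Section~\ref{sec:notations} fixes the parameters, and Section~\ref{sec:concepts} defines the computer and its state.

\subsection{Notations}\label{sec:notations}

We write $[N]=\{1,\dots,N\}$, and $\ind{E}$ for the indicator of a statement $E$. The state size $n$, the number of instructions $m$ and the word length $d$ are positive integers. We set
\[
\ell:=\lceil\log_2 n\rceil,\qquad k:=n-2-4\ell-3m\ell,\qquad M:=2^d,
\]
and assume that the memory size $k$ is at least $1$. For $0\le j<2^\ell$, the vector $\bin{j}\in\{0,1\}^\ell$ is the binary expansion of $j$. Both $k$ and $m+1$ are below $2^\ell$. Digits are always listed from the least significant.

\subsection{Key Concepts}\label{sec:concepts}

\begin{definition}[Word]
A word is an element $x$ of $\{0,\dots,M-1\}$. In two's complement it stands for the integer $x$ if $x<M/2$, and for $x-M$ otherwise. Accordingly, we call $x$ positive if $0<x<M/2$.
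\end{definition}

\begin{definition}[\SUBLEQ{} Computer]\label{def:computer}
A configuration consists of words $x_1,\dots,x_k$, instructions $(a_i,b_i,c_i)\in[k]\times[k]\times[m]$ for $i\in[m]$, and a program counter $p\in[m]$. With $(a,b,c):=(a_p,b_p,c_p)$, the next configuration is obtained by
\[
x_b\gets(x_b-x_a)\bmod M,\qquad\text{and then}\qquad
p\gets\begin{cases}p+1&\text{if $x_b$ is positive,}\\ c&\text{otherwise.}\end{cases}
\]
The last instruction marks the end of the program and has $a_m=b_m$ and $c_m=m$. It always jumps to itself, so $p$ stays in $[m]$.
\end{definition}

This is the programmable computer of \cite{lss25}; one-instruction computers of this kind go back to \cite{mp88}. It is general-purpose within the limits of its size. Indeed, subtracting a stored $-1$, $1$ or $0$ from a nonnegative counter increments it, decrements it, or jumps if it is zero. These are the instructions of a counter machine \cite{min67}.

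\begin{definition}[State]\label{def:state}
A state vector of a configuration is a vector
\[
z=(\,\underbrace{u,\ v,\ \alpha,\ \beta,\ \gamma,\ \pi}_{\text{scratchpad}},\ \underbrace{X_1,\dots,X_k}_{\text{data}},\ \underbrace{C_1,\dots,C_m}_{\text{instructions}}\,)
\]
with $\pi=\bin{p}$, $X_j=x_j$ and $C_i=(\bin{a_i},\bin{b_i},\bin{c_i})$. The data registers $u,v$ hold arbitrary words, and the address registers $\alpha,\beta,\gamma$ hold arbitrary vectors in $\{0,1\}^\ell$. The length of $z$ is $2+4\ell+k+3m\ell=n$.
\end{definition}

\section{MAIN RESULT}\label{sec:main}

We prove the main theorem of \cite{lss25} (Theorems 4.1 and E.1 there) in the following precise form.

\begin{theorem}[Looped \MLP{} as Programmable Computer]\label{thm:main}
Let $n,m,d$ and $k=n-2-4\ell-3m\ell$ be as in Section~\ref{sec:notations}. There is a $23$-layer \MLP{} $F$ of width $n$, depending only on $n,m,d$, that maps every state vector of every configuration to a state vector of the next configuration. Thus looping $F$ runs any \SUBLEQ{} program of $m$ instructions on $k$ integers in $[-2^{d-1},2^{d-1}-1]$, exactly and at one instruction per loop.
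\end{theorem}

The idea is to write one instruction as a program with eleven clamps (Lemma~\ref{lem:subleq}) and to turn each clamp into two layers (Lemma~\ref{lem:compile}). Appendix~\ref{app:main} puts the two together.

\begin{remark}[Conventions]
Our state differs from that of \cite{lss25} in three ways. First, bits are $0,1$ instead of $\pm1$, since a $\ReLU$ layer cannot output $-1$. Second, we omit their carry bit, which would make the length $n+1$. Third, they split the $d$-bit data into $d$ one-bit columns and loop over the columns, whereas we keep a word in one coordinate and need one pass. Proposition~\ref{prop:serial} proves the column-by-column version as well, again with $23$ layers and width $n$.
\end{remark}

\section{IMPLEMENT KEY FUNCTIONS}\label{sec:key}

Section~\ref{sec:clamp} introduces the clamp. Sections~\ref{sec:memory} and~\ref{sec:sub} derive memory access and subtraction from it, and Section~\ref{sec:subleq} assembles the instruction. The proofs of the first three lemmas are in Appendices~\ref{app:clamp}--\ref{app:sub}.

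\subsection{Clamp and Conditional Move}\label{sec:clamp}

Let $\clamp(y;L,U):=\min\{\max\{y,L\},U\}$, applied coordinatewise to vectors.

\begin{definition}[Clamp Program]
A clamp program on real variables $z_1,\dots,z_n$ is a finite sequence of steps of two kinds.
\begin{itemize}
\item An affine step applies an affine map $\R^n\to\R^n$ to $z$.
\item A clamp step performs $z_j\gets\clamp(z_j;L_j,U_j)$ simultaneously for all $j$ in a fixed set $S\subseteq[n]$, where $L_j$ and $U_j$ are affine functions of the variables outside $S$.
\end{itemize}
\end{definition}

\begin{lemma}[From Clamps to Layers]\label{lem:compile}
Suppose that a clamp program with $T$ clamp steps maps a finite set $Z\subset\R^n$ into $[0,\infty)^n$. Then some $(2T+1)$-layer \MLP{} of width $n$ agrees with it on $Z$.
\end{lemma}

For a block of variables $y$, a vector $r$ of the same length and a scalar $\delta$, define
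\[
\Move(y,r,\delta):\qquad y\gets\clamp(y;\ r-M\delta,\ r+M\delta).
\]
This is one clamp step whenever $r$ and $\delta$ are affine in the other variables. Suppose that the entries of $y$ and $r$ lie in $[0,M]$. Each interval is a single point if $\delta=0$, and it contains $[0,M]$ if $\delta\ge1$. Hence
\begin{equation}\label{eq:move}
\Move(y,r,\delta)\ \text{ sets $y$ to $r$ if $\delta=0$, and leaves $y$ unchanged if $\delta\ge1$.}
\end{equation}

\subsection{Read and Write}\label{sec:memory}

Let $Y$ be the data table $(X_j)_{j\in[k]}$ or the instruction table $(C_j)_{j\in[m]}$, and let $\rho$ be an $\ell$-bit register. The Hamming distance from $\rho$ to the fixed address $\bin{j}$ is an affine function of $\rho$:
\[
\delta_j(\rho):=\sum_{t:\,\bin{j}_t=0}\rho_t+\sum_{t:\,\bin{j}_t=1}(1-\rho_t).
\]
We define
\begin{align*}
\Write(Y,\rho,r):&\qquad \Move(Y_j,r,\delta_j(\rho))\ \text{ for all $j$ simultaneously},\\
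\Read(Y,\rho,r):&\qquad r\gets\textstyle\sum_jY_j;\quad \Write(Y,\rho,0);\quad r\gets r-\sum_jY_j;\quad \Write(Y,\rho,r).
\end{align*}
Here $r$ has the length of one cell. In $\Write$ it may be any affine function of the scratchpad, and in $\Read$ it is a block of scratchpad variables disjoint from $\rho$. So $\Write$ has one clamp step and $\Read$ has two.

\begin{lemma}[Read and Write]\label{lem:memory}
Let all entries of $Y$ lie in $[0,M]$, and let $\rho=\bin{i}$ be the address of a cell of $Y$.
\begin{itemize}
\item If the entries of $r$ lie in $[0,M]$, then $\Write(Y,\rho,r)$ sets $Y_i$ to $r$ and changes nothing else.
\item $\Read(Y,\rho,r)$ sets $r$ to $Y_i$ and changes nothing else.
\end{itemize}
\end{lemma}

\subsection{Subtraction}\label{sec:sub}

One routine serves both for words (one digit in base $M$) and for the program counter ($\ell$ digits in base $2$). Let $y$ and $q$ be disjoint registers of length $w$, and let $B\ge2$ be an integer. With $t$ ranging over $[w]$ and $q_0:=0$, define $\Sub_B(y,q)$ to be
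\[
y\gets y-q;\qquad q_t\gets-\sum_{s\le t}B^{s-1}y_s;\qquad q\gets\clamp(q;0,1);\qquad y_t\gets y_t+Bq_t-q_{t-1}.
\]
It has one clamp step, which computes all the borrows.

\begin{lemma}[Subtraction]\label{lem:sub}
Let $y$ and $q$ hold the base-$B$ digits of integers $P,Q\in[0,B^w)$. After $\Sub_B(y,q)$, the register $y$ holds the digits of $(P-Q)\bmod B^w$, and $q\in\{0,1\}^w$.
\end{lemma}

\subsection{\texorpdfstring{\SUBLEQ}{SUBLEQ} Instruction}\label{sec:subleq}

Algorithm~\ref{alg:step} is the whole processor.

\begin{algorithm}[!ht]
\caption{One \SUBLEQ{} instruction as a clamp program}\label{alg:step}
\begin{algorithmic}[1]
\State $\Read(C,\pi,(\alpha,\beta,\gamma))$ \Comment{fetch the instruction: 2 clamps}
\State $\Read(X,\alpha,u)$ \Comment{load $x_a$: 2 clamps}
\State $\Read(X,\beta,v)$ \Comment{load $x_b$: 2 clamps}
\State $\Sub_M(v,u)$ \Comment{subtract: 1 clamp}
\State $\Write(X,\beta,v)$ \Comment{store: 1 clamp}
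\State $\alpha\gets(1,\dots,1)$;\quad $\Sub_2(\pi,\alpha)$ \Comment{increment the counter: 1 clamp}
\State $u\gets M/2-v$;\quad $u\gets\clamp(u;0,v)$ \Comment{test the sign: 1 clamp}
\State $\Move(\pi,\gamma,u)$ \Comment{branch: 1 clamp}
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Eleven Clamps Emulate \SUBLEQ]\label{lem:subleq}
Algorithm~\ref{alg:step} is a clamp program with $11$ clamp steps on the $n$ variables of Definition~\ref{def:state}. It maps every state vector of a configuration to a state vector of the next configuration.
\end{lemma}

\begin{proof}
The clamp steps are counted in the algorithm. Let $(a,b,c)$ be the current instruction.

\textbf{Step 1: Update the memory.} By Lemma~\ref{lem:memory}, lines 1--3 give $(\alpha,\beta,\gamma)=(\bin a,\bin b,\bin c)$, $u=x_a$ and $v=x_b$, and leave both tables as they were. By Lemma~\ref{lem:sub}, line 4 gives $v=(x_b-x_a)\bmod M$. Line 5 stores this word in $X_b$.

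\textbf{Step 2: Update the counter.} Line 6 subtracts $2^\ell-1$ modulo $2^\ell$, so it gives $\pi=\bin{p+1}$. Line 7 gives $u=\min\{\max\{M/2-v,0\},v\}$. This is an integer between $0$ and $v$, and it is nonzero exactly when $0<v<M/2$. By \eqref{eq:move}, line 8 keeps $\pi=\bin{p+1}$ if the word $v$ is positive, and sets $\pi=\bin c$ otherwise.

At the end $u,v$ are words and $\alpha,\beta,\gamma$ are bit vectors, as Definition~\ref{def:state} requires.
\end{proof}

\section{DISCUSSION AND EXTENSION}\label{sec:discuss}

Nothing in this section is needed for Theorem~\ref{thm:main}. Sections~\ref{sec:serial} and~\ref{sec:rank} recover the one-bit data format and the parameter bound of \cite{lss25}. Section~\ref{sec:depth} lowers the depth.

\subsection{One-Bit States}\label{sec:serial}

The same routines work when every entry of the state is a bit and an outer loop presents the data one column at a time. The network then does not depend on $d$. The proof is in Appendix~\ref{app:serial}.

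\begin{proposition}[Column-by-Column Emulation]\label{prop:serial}
There is a $23$-layer \MLP{} of width $n$, depending only on $n$ and $m$, that executes a $d$-bit instruction in $d$ passes for every $d$, with all inputs and outputs in $\{0,1\}^n$. Pass $t$ receives $\bin p$, the instructions, the $t$-th bits of $x_1,\dots,x_k$, and the bits $u,v$ output by pass $t-1$ (zeros if $t=1$). It outputs the $t$-th bits of the new memory and the unchanged instructions. Pass $d$ also outputs the new program counter.
\end{proposition}

\subsection{Low-rank Structure and Precision}\label{sec:rank}

In Algorithm~\ref{alg:step}, affine steps change only the $O(\log n)$ scratchpad variables, and the bounds of the clamps depend only on those variables. So, before merging, every affine map in the proof of Lemma~\ref{lem:compile} has as its matrix a diagonal matrix plus one of rank $O(\log n)$. Each weight matrix is a product of $O(1)$ such matrices and therefore has the same form. This gives $O(n\log n)$ parameters and $O(n\log n)$ arithmetic operations per pass.

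All variables are integers of absolute value at most $nM$ throughout, so that proof may use $K=nM$. All weights and activations are then integers of $O(d+\log n)$ bits.

\subsection{Fewer Layers}\label{sec:depth}

It is a coincidence that our count gives exactly $23$. The proof of Lemma~\ref{lem:compile} spends one layer on each side of a clamp, and several sides are idle. Writing $0$ needs only the upper bound, and writing into an erased cell needs only the lower bound. Moreover, line 3 can skip its write-back, because line 5 fills the same cell. Lines 1, 2, 3 and 5 then take $2+2+1+1$ layers, and the other four lines take $8$. With the output layer, Theorem~\ref{thm:main} holds with $15$ layers.

\section{CONCLUSION}\label{sec:conclusion}

A \SUBLEQ{} instruction consists of affine maps and eleven clamps, and a clamp is two $\ReLU$ layers acting in place. This proves the theorem of \cite{lss25} at its stated depth and width, for plain \MLP s. The width bound rests on one observation: a cell can be read by erasing it and watching the sum.

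\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendices~\ref{app:clamp}--\ref{app:sub} prove the three lemmas whose proofs were deferred, and Appendix~\ref{app:main} deduces the main theorem. Appendix~\ref{app:serial} proves the one-bit variant.

\section{FROM CLAMPS TO LAYERS}\label{app:clamp}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
Split each clamp step into its maximum and its minimum. Since $Z$ is finite, there is a $K$ such that no variable ever falls below $-K$ in a run started in $Z$. For the maximum, take the $n$ neurons
\[
h_j=\ReLU(z_j-L_j)\quad(j\in S),\qquad h_j=\ReLU(z_j+K)\quad(j\notin S).
\]
Their arguments are affine in $z$. The variables outside $S$ equal $h_j-K$. Hence each $L_j$ is affine in $h$, and so is each new value $\max\{z_j,L_j\}=L_j+h_j$. The minimum is handled in the same way, with $h_j=\ReLU(U_j-z_j)$ and $\min\{z_j,U_j\}=U_j-h_j$ for $j\in S$.

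After merging consecutive affine maps, the program agrees on $Z$ with
\[
A_{2T+1}\circ\ReLU\circ A_{2T}\circ\dots\circ\ReLU\circ A_1
\]
for some affine maps $A_i:\R^n\to\R^n$. Its outputs are nonnegative, so a final $\ReLU$ changes nothing.
\end{proof}

\section{READ AND WRITE}\label{app:memory}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
We have $\delta_i(\rho)=0$, and $\delta_j(\rho)\ge1$ for $j\ne i$. So the claim about $\Write$ follows from \eqref{eq:move}. In $\Read$, the first write erases cell $i$, which lowers $\sum_jY_j$ by the old value of $Y_i$. The next step therefore puts that value in $r$, and the second write restores the cell.
\end{proof}

\section{SUBTRACTION}\label{app:sub}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
For $0\le t\le w$, let
\[
D_t:=(P\bmod B^t)-(Q\bmod B^t),\qquad R_t:=(P-Q)\bmod B^t.
\]
After the first assignment, $\sum_{s\le t}B^{s-1}y_s=D_t$. As $D_t$ is an integer, the clamp gives $q_t=\ind{D_t<0}$. Since $|D_t|<B^t$ and $D_t\equiv P-Q\pmod{B^t}$, we have $R_t=D_t+B^tq_t$. The $t$-th digit of $R_w$ is therefore
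\[
\frac{R_t-R_{t-1}}{B^{t-1}}=y_t+Bq_t-q_{t-1},
\]
which is what the last assignment stores.
\end{proof}

\section{LOOPED ReLU-MLP AS PROGRAMMABLE COMPUTER}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z\subset[0,\infty)^n$ be the finite set of all state vectors of all configurations. Both $Z$ and Algorithm~\ref{alg:step} depend only on $n,m,d$. By Lemma~\ref{lem:subleq}, the algorithm executes one instruction and maps $Z$ into $Z$. By Lemma~\ref{lem:compile} with $T=11$, it agrees on $Z$ with a $23$-layer \MLP{} $F$ of width $n$. The claim about looping follows by induction on the number of loops.
\end{proof}

\section{ONE-BIT STATES}\label{app:serial}

\begin{proof}[Proof of Proposition~\ref{prop:serial}]
We use the routines of Section~\ref{sec:key} with $M=2$. Let $(a,b,c)$ be the current instruction, and let $D_t:=(x_b\bmod2^t)-(x_a\bmod2^t)$. We maintain the invariant that $v-u=\sgn D_{t-1}$ at the start of pass $t$. It holds for $t=1$.

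\textbf{Step 1: Read.} Run
\begin{gather*}
v\gets v-u;\qquad \Read(C,\pi,(\alpha,\beta,\gamma));\\
\Read(X,\alpha,u);\qquad v\gets v-2u;\qquad \Read(X,\beta,u);\qquad v\gets v+2u.
\end{gather*}
Now $v$ holds $s:=2e+\sgn D_{t-1}\in\{-3,\dots,3\}$, where $e$ is bit $t$ of $x_b$ minus bit $t$ of $x_a$. Since $D_t=2^{t-1}e+D_{t-1}$ and $|D_{t-1}|<2^{t-1}$, we have $\sgn D_t=\sgn s$. By the digit formula of Appendix~\ref{app:sub}, bit $t$ of the result is
\[
g(s):=\lfloor s/2\rfloor\bmod2=(e-\ind{D_{t-1}<0})\bmod2.
\]
For $t=d$ this is the sign bit, so the result is positive exactly when $g(s)=0$ and $s\ne0$.

\textbf{Step 2: Tabulate.} From $2^\ell\ge n\ge3+7\ell$ we get $\ell\ge6$. For $i\in[6]$, set $\alpha_i\gets v+4-i$, and clamp these six variables to $[0,1]$. Then $\alpha_i=\ind{s\ge i-3}$. Every function $f$ of $s$ is now affine in $\alpha$, because
\[
f(s)=f(-3)+\sum_{i=1}^{6}\bigl(f(i-3)-f(i-4)\bigr)\alpha_i.
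\]

\textbf{Step 3: Write and branch.} Run $\Write(X,\beta,g(s))$, and then the affine step
\[
u\gets\ind{s<0},\qquad v\gets\ind{s>0},\qquad \beta_1\gets\ind{g(s)=0\text{ and }s\ne0},
\]
which restores the invariant. Finish with line 6 of Algorithm~\ref{alg:step} and $\Move(\pi,\gamma,\beta_1)$. In pass $d$ this leaves the new program counter in $\pi$.

The program has $6+1+3=10$ clamp steps, does not depend on $t$ or $d$, and outputs only bits. Apply Lemma~\ref{lem:compile} to the subset of $\{0,1\}^n$ formed by all inputs that can occur. This gives $21$ layers, and two identity layers bring the depth to $23$.
\end{proof}

\end{document}
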